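# OPTIMAL EXPONENTIAL RATES FOR VARIANCE-BASED SAMPLING IN BEHAVIOR DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

Dinh, Rundell and Buzzard estimate a polynomial boundary between two behaviors of a system by averaging classifiers under a Gibbs distribution. With $N$ unknown coefficients, their low-discrepancy bound requires at least order $N\epsilon^{-1}\log(1/\epsilon)$ model evaluations for error $\epsilon$. For sampling by maximal variance they prove convergence on a finite coefficient space, without a rate. We analyze a randomized form of the variance rule on a continuous coefficient space, with a vanishing fraction of exploratory points. It locates every polynomial boundary exponentially fast, including singular and reducible ones, at every sampling temperature. For almost every boundary in two or more dimensions, with $N\ge4$, zero-temperature sampling brings their estimator to error $\epsilon$ in $(1+o(1))(N-1)\log_2(1/\epsilon)$ evaluations. No adaptive method has a smaller leading constant. The degree of the boundary need not be known.

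**KEY WORDS:** *sequential design, classification, Gibbs posterior, generalized binary search, error exponent*

## 1. INTRODUCTION

A simulation of a nonlinear system often serves only to answer a yes/no question, such as whether a trajectory crosses a threshold. Behavior discrimination asks for the boundary between the two answers in parameter space. When simulations are expensive, the quantity to minimize is the number of runs.

Dinh, Rundell and Buzzard [1] model the boundary as the zero set of a polynomial with $N$ coefficients. They weight each candidate exponentially by its number of mistakes and predict with the weighted average. Their Theorem 2.1 gives $L^1$ error $\epsilon$ from order $D^{-1}(\epsilon)+N\epsilon^{-1}\log(1/\epsilon)$ low-discrepancy points, where $D^{-1}$ is the inverse discrepancy. Their Theorem 2.2 gives pointwise convergence when each new point maximizes the predictive variance, provided the coefficient space is finite.

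They leave two problems open: a rate for the sequential scheme, and an adaptive choice of the number of terms. The first is not just a matter of counting. A query of maximal variance removes a fixed fraction of the total weight, but the remaining weight may lie on a long thin set. Indeed, the maximal-variance rule can be inconsistent on a continuous coefficient space (Proposition 4.1).

We solve both problems for a rule that draws at random among the points of nearly maximal variance and occasionally explores. First, we obtain an explicit exponent for every polynomial boundary and every temperature. Second, for almost every boundary we replace the $\epsilon^{-1}\log(1/\epsilon)$ bound of [1] by a logarithmic one, for the same estimator and error, with the best possible constant. Third, the degree can be selected from the data at no cost in the exponent.

Section 2 states the scheme and the results and compares them with earlier work. Section 3 contains the proofs. Section 4 treats counterexamples and unknown degree, and Section 5 lists what remains open.

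## 2. METHODOLOGY

### 2.1 Description of the Algorithm

Let $\Omega=[-1,1]^n$. Let $\mathcal P$ be the space of real polynomials of degree at most $k\ge1$, of dimension $N=\binom{n+k}{n}$, with the Euclidean norm $\|\cdot\|$ of the Legendre coefficients. The coefficient space $\mathcal C\subset\mathcal P$ is compact and convex, with $0$ in its interior. We write Vol for Lebesgue measure on $\Omega$ or $\mathcal P$, and set $\operatorname{sign}0=1$.

A *target* is a polynomial $f_0\in\mathcal P$ that takes both positive and negative values on $\Omega$. A model evaluation at $\omega$ returns $G(\omega)=\operatorname{sign}f_0(\omega)$.

Some factors of $f_0$ cannot be seen in the labels. Let $g$ be the product of the distinct irreducible real factors of $f_0$ that have odd multiplicity and take both signs on $\Omega$. Scale it so that $f_0/g\ge0$ on $\Omega$ and $g\in\operatorname{int}\mathcal C$. Our sample points almost surely avoid the null set $\{f_0=0\}$, so we may and do take $G=\operatorname{sign}g$. Put

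$$L=\{f\in\mathcal P: g\text{ divides }f\},\qquad \Delta(f)=\operatorname{dist}(f,L),\qquad d=N-\dim L .$$

Then $1\le d\le N-1$, and $d=N-1$ exactly when $\deg g=k$.

#### 2.1.1 Probabilistic representation

Let $r_m(f)$ be the number of $i\le m$ with $\operatorname{sign}f(\omega_i)\ne G(\omega_i)$. For an inverse temperature $\beta\in(0,\infty]$ define, on $\mathcal C$,

$$w_m^\beta=e^{-\beta r_m},\qquad Z_m^\beta=\int_{\mathcal C}w_m^\beta,\qquad \pi_m^\beta=w_m^\beta/Z_m^\beta,\qquad \bar\phi_m^\beta(\omega)=E_{\pi_m^\beta}[\operatorname{sign}f(\omega)].$$

The estimator of [1] is $\bar\phi_m^{\beta}$ with $\beta=2$. For $\beta=\infty$ the weight is the indicator of the convex set $V_m=\{f\in\mathcal C:r_m(f)=0\}$. Let $\bar f_m$ be the centroid of $V_m$.

#### 2.1.2 The sampling scheme

Fix $\beta$ and $\eta\in[0,1)$, and put

$$\eta_m=\max\Big\{\eta,\frac1{m+2}\Big\},\qquad U_m=\{\omega\in\Omega:|\bar\phi_m^\beta(\omega)|\le\eta_m\},\qquad b_m=\int_{U_m}|\nabla\bar f_m|.$$

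Let $\xi_1,\xi_2,\dots$ be an almost surely dense sequence with each $\xi_l$ uniform on $\Omega$. Independent points will do, as will a randomly shifted low-discrepancy sequence.

- **Exploratory step.** If $m+1$ is a perfect square or $b_m=0$, let $\omega_{m+1}$ be the next unused $\xi_l$.
- **Sequential step.** Otherwise draw $\omega_{m+1}$ from $U_m$ with density $|\nabla\bar f_m|/b_m$.

The predictive variance is $1-(\bar\phi_m^\beta)^2$. Every sequential point therefore satisfies the relaxed variance criterion of [1, Remark 2.2] with constant $(1-\eta_m^2)^{-1}$. For $\eta=0$ this constant tends to 1. The gradient weight keeps the samples from piling up near singular points of the boundary.

### 2.2 Main Results

We sample at inverse temperature $\beta$ and predict at a possibly different inverse temperature $\gamma$. Set

$$\kappa=-\ln\Big(1-\tfrac12(1-e^{-\beta})(1-\eta)\Big)>0 .$$

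Call the target *transversal* if $\sum_i(1-x_i^2)(\partial_ig(x))^2>0$ at every zero $x$ of $g$ in $\Omega$. Almost every target is transversal, by Sard's theorem on each face of the cube. All $o(\cdot)$ terms may depend on the target and on the sample path.

**Theorem 2.1.** *Fix any target, any $\beta\in(0,\infty]$ and any $\eta\in[0,1)$. Almost surely there is a sequence $\varepsilon_m=e^{-\kappa m/d+o(m)}$ with the following properties.*

*(i) For all $\gamma\in(0,\infty]$ and $t>0$, $\bar\phi_m^\gamma\to G$ uniformly on $\{|g|\ge t\}$.*

*(ii) $\sup_{V_m}\Delta\le\varepsilon_m$. If $\beta=\infty$ and $\eta=0$, the exponent is exact: $\sup_{V_m}\Delta=2^{-m/d+o(m)}$.*

*(iii) If $(d+1)\beta\le\gamma\le\infty$, then $\operatorname{sign}\bar\phi_m^\gamma=G$ on $\{|g|\ge\varepsilon_m\}$ for all large $m$.*

*(iv) Let $j(m)\le m$ be an index at which $\operatorname{Vol}(U_j)$ takes its smallest positive value. Then $\operatorname{Vol}\{\operatorname{sign}\bar\phi^\beta_{j(m)}\ne G\}$ tends to zero exponentially in $m$. For a transversal target it is at most $\varepsilon_m$.*

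Part (i) extends [1, Theorem 2.2] to a continuous coefficient space, and the other parts supply rates. Part (iv) covers the use of the distribution of [1] for both sampling and prediction. In that case $\eta=0$ gives $\kappa=\ln(2/(1+e^{-2}))\approx0.566$.

The next theorem concerns the error measured in [1, Theorem 2.1].

**Theorem 2.2.** *Let $n\ge2$, $\beta=\infty$, $\eta=0$, and $\frac{2N\ln2}{N-1}\le\gamma\le\infty$. For almost every target, almost surely,*

$$\int_\Omega|\bar\phi_m^\gamma-G|=2^{-m/(N-1)+o(m)} .$$

*Conversely, let $\widehat G_m$ be computed from $m$ evaluations by any adaptive, possibly randomized, method. For almost every target, almost surely, for all large $m$,*

$$\int_\Omega|\widehat G_m-G|\ge(m^{-2}2^{-m})^{1/(N-1)} .$$

**Remark 2.1.** The value $\gamma=2$ of [1] is admissible whenever $N\ge4$, that is, in every case except straight lines in the plane. The error of that estimator then stays below $\epsilon$ after $(1+o(1))(N-1)\log_2(1/\epsilon)$ evaluations.

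### 2.3 Comparison to Other Approaches

The variance rule is a form of generalized binary search, and the closest analysis is Nowak's [2]. For a finite class $\mathcal H$ satisfying neighborliness and incoherence conditions, he proves $O(\log|\mathcal H|)$ query bounds, both for hard weights and for a randomized rule with exponential weights. In the hard case his guaranteed contraction factor per query is at best $2/3$, and continuous classes must first be discretized. The idea of finding a balanced query on a path between oppositely predicted points appears there. For a single threshold, geometric convergence of probabilistic bisection at a fixed root is proved in [3].

Seung, Opper and Sompolinsky [4] predicted, by statistical mechanics, that large committees gain one bit per query and learn exponentially fast. Freund et al. [5] proved exponential decay for query by committee when the target is drawn from the prior and the information gain is bounded below. Their bound does not identify the exponent.

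Dependence on the target is unavoidable here, since a quadratic can hide a ball of volume $\epsilon$ anywhere in $\Omega$; see [6] for related lower bounds. Target-dependent rates for other active learners are developed in [7], and in [8] for smooth nondegenerate boundaries, without sharp constants. Our converse is an almost-sure version of the counting bound of [9].

For a generic target, one can also reach the exponent of Theorem 2.2 by a special-purpose method: bisect along $N-1$ suitable segments and interpolate. Our contribution is that the greedy variance rule and the Gibbs average attain this exponent, and that Theorem 2.1(ii)–(iii) holds for every target with no nondegeneracy condition. We know of no earlier result of either kind. The main new estimate is Lemma 3.3(ii), by which the volume of $U_m$ controls every candidate polynomial at once.

## 3. CONVERGENCE RESULTS

Throughout, $K$ denotes a positive constant that depends only on $n,k,g,\mathcal C$ and may change from line to line. A constant $K'$ may also depend on the sample path. Fix $M$ with $|f|+|\nabla f|\le M$ on $\Omega$ for all $f\in\mathcal C$. Fix $B$ with $\sup_\Omega|f|\le B\|f\|$ for $f\in\mathcal P$ and $\sup_\Omega|\ell/g|\le B\|\ell\|$ for $\ell\in L$. Put

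$$e(f)=\operatorname{Vol}\{\operatorname{sign}f\ne G\},\qquad \mathcal E=\{f\in\mathcal P:fg\ge0\text{ on }\Omega\}.$$

### 3.1 Preliminary Lemmas

We use four standard facts.

**(F1)** A nonzero polynomial $p$ of degree at most $q$ on a cube satisfies $\operatorname{Vol}\{|p|\le t\}\le C(t/\sup|p|)^{1/q}$, where $C$ depends only on the cube and $q$ [10].

**(F2)** A polynomial that takes both signs on an open cube has a zero set of dimension $n-1$ there. The common zeros of two coprime polynomials have dimension at most $n-2$. A polynomial has finitely many critical values. See [11].

**(F3)** On each line parallel to the $i$th axis, $\int_{\{|g|\le t\}}|\partial_ig|\,dx_i\le2kt$, because $g$ has at most $k$ monotone pieces.

**(F4)** Suppose $\sigma:\mathcal C\to[0,K]$ satisfies $\operatorname{Vol}\{\sigma\le s\}\le Ks^d$ for all $s>0$, as $\Delta$ does. Summing over dyadic ranges of $\sigma$ gives

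$$\int_{\mathcal C}\sigma\min\{1,x/\sigma\}^{d+1}\le Kx^{d+1}\ln(1/x)\qquad(0<x\le1/2).$$

The next three lemmas concern an arbitrary finite design with $Z^\beta>0$, so we drop the indices. Note that $w(g)=1$. The function $\bar\phi$ is Lipschitz, because $\pi$ has a bounded density and $\mathcal P$ contains the constants. The first lemma gives a bound that does not deteriorate as data accumulate. It uses the homothety familiar from the analysis of cutting-plane methods.

**Lemma 3.1.** *For $p\in\mathcal C$, $\omega,\omega'\in\Omega$ and $t>0$,*

$$w(p)|p(\omega)|\;\pi\{f:|f(\omega)|\le t\}\le8Nt, \tag{1}$$

$$w(p)|p(\omega)|\;|\bar\phi(\omega)-\bar\phi(\omega')|\le16NM|\omega-\omega'| . \tag{2}$$

*Proof.* Assume $p(\omega)\ne0$. For $0\le s<1$, the map $T_sf=(1-s)f+sp$ sends $\mathcal C$ into itself. A point misclassified by $T_sf$ is misclassified by $f$ or by $p$, so $w(T_sf)\ge w(p)w(f)$. For measurable $A\subset\mathcal C$ we obtain

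$$\pi(T_sA)\ge(1-s)^Nw(p)\pi(A). \tag{3}$$

Take $A=\{f\in\mathcal C:|f(\omega)|\le t\}$ and $s_l=2lt/|p(\omega)|$ for the integers $0\le l\le|p(\omega)|/(4Nt)$. Then $s_l\le1/(2N)$, so $(1-s_l)^N\ge1/2$. Evaluation at $\omega$ shows that the sets $T_{s_l}A$ are disjoint. Summing (3) over $l$ gives (1).

If $f$ has different signs at $\omega$ and $\omega'$, then $|f(\omega)|\le M|\omega-\omega'|$. Hence (1) implies (2). □

**Lemma 3.2.** *Fix $\beta$ and $\delta,t>0$, and let $F=\{f\in\mathcal C:\operatorname{dist}(f,\mathcal E)\ge\delta\}$. As the covering radius of the design in $\Omega$ tends to zero, $\pi(F)$ and $\sup_{\{|g|\ge t\}}|\bar\phi-G|$ tend to zero, uniformly over designs. For small covering radius, every $f\in F$ makes a mistake.*

*Proof.* By compactness there is $a>0$ with $\min_\Omega fg\le-2a$ for all $f\in F$. Each such $f$ has $fg\le-a$, and hence $|g|\ge a/M$, on the intersection of $\Omega$ with a ball of radius $a/M^2$ centered in $\Omega$. Given $q$, every such intersection contains $q$ design points once the covering radius is small. This proves the last assertion, and it gives $\pi(F)=0$ when $\beta=\infty$.

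For finite $\beta$, fix $s<1$ with $sa/M>(1-s)M$. The polynomial $(1-s)f+sg$ corrects these $q$ mistakes and makes no new ones. A change of variables gives $\pi(F)\le(1-s)^{-N}e^{-\beta q}$, which tends to zero with $1/q$.

If $f\notin F$ misclassifies a point $\omega$ with $|g(\omega)|\ge t$, then $|f(\omega)|\le B\delta$. By (1) with $p=g$,

$$|\bar\phi(\omega)-G(\omega)|\le2\pi(F)+16NB\delta/t .$$

Since $\delta$ is arbitrary, the uniform convergence follows. □

**Lemma 3.3.** *There are $t_0>0$ and a compact set $Q\subset\Omega$ on which $\nabla g\ne0$, such that:*

*(i) $\Delta(p)\le Ke(p)$ for all $p\in\mathcal C$. In particular $\mathcal E\subset L$.*

*(ii) If $G\bar\phi>0$ on $\{|g|\ge t_0\}$, then for all $p\in\mathcal C$ and $0<\tau\le1$,*

$$\tau\,w(p)\,\Delta(p)\le K\operatorname{Vol}\big(Q\cap\{|\bar\phi|\le\tau\}\big).$$

*Proof.* Let $g_i$ be an irreducible factor of $g$. It is coprime to the other factors and to its own nonzero partial derivatives. By (F2), it has a zero $z_i\in\operatorname{int}\Omega$ with $\nabla g(z_i)\ne0$. Let $\nu_i$ be the unit vector along this gradient. Choose a cylinder

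$$Q_i=\{z_i+x+s\nu_i:\ x\in D_i,\ |s|\le2h\}\subset\operatorname{int}\Omega,$$

where $D_i$ is a closed disc about $0$ in $\nu_i^\perp$ (a point of unit mass if $n=1$). Taking first $h$ and then $D_i$ small, we arrange that:

- $\partial_{\nu_i}g\ge a>0$ on $Q_i$;
- the other factors of $g$ do not vanish on $Q_i$;
- $g<0$ on the section $s=-h$, and $g>0$ on the section $s=h$.

The fiber over $x$ contains exactly one zero $z_i(x)$ of $g$, at a height $|s|<h$. Let $Q=\bigcup Q_i$, and let $t_0$ be the minimum of $|g|$ on the sections $s=\pm h$. By (F2), the seminorm

$$S(p)=\sum_i\int_{D_i}|p(z_i(x))|\,dx$$

vanishes exactly when every $g_i$ divides $p$. Its kernel is therefore $L$, and $\Delta\le KS$.

(i) Write $z=z_i(x)$. On the fiber, $p$ keeps its sign at distances less than $\min\{h,|p(z)|/M\}$ from $z$, whereas $g$ changes sign at $z$. So $p$ misclassifies a length at least $|p(z)|/K$. Integration over $x$ gives $S(p)\le Ke(p)$. A nonzero element of $\mathcal E$ has $e=0$, so it lies in $L$.

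(ii) On each fiber $\bar\phi$ has a zero $\omega$ at a height $|s|<h$. Put $\mu=\max\{w(p)|p(\omega)|,|g(\omega)|\}$. Since $|\omega-z|\le|g(\omega)|/a$,

$$w(p)|p(z)|\le(1+M/a)\,\mu .$$

Apply (2) to both $p$ and $g$. It shows that $|\bar\phi|\le\tau$ on the fiber within distance $\min\{h,\tau\mu/(16NM)\}$ of $\omega$. This distance is at least $\tau w(p)|p(z)|/K$. Integrate over $x$ and sum over $i$. □

### 3.2 Proof of Theorem 2.1

The argument compares two bounds on the total weight. Every sequential step reduces it by a fixed factor. On the other hand, while $b_m$ is large, the random queries stay away from the true boundary, and a neighborhood of $g$ keeps its full weight. So $b_m$ must become small, and Lemma 3.3 converts this into accuracy.

**Lemma 3.4.** *Almost surely there is $m_0\ge1$ such that $b_m>0$ for $m\ge m_0$, and $u_m=\min_{m_0\le j\le m}b_j$ satisfies*

$$w_m^\beta(p)\Delta(p)\le Kmu_m\quad(p\in\mathcal C), \tag{4}$$

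$$Z_m^\infty\ge(u_mm^{-3k})^d/K', \tag{5}$$

$$u_m\le e^{-\kappa m/d+o(m)} . \tag{6}$$

*Proof.* **Step 1.** The design is dense. By Lemma 3.2, $\sup_{U_m}|g|\to0$ and $\sup_{V_m}\operatorname{dist}(\cdot,\mathcal E)\to0$, and the hypothesis of Lemma 3.3(ii) holds for large $m$.

A convex body $V\subset\mathbb R^N$ with centroid $0$ satisfies $-V\subset NV$ [12]. Hence $\bar f_m=(g+Nf')/(N+1)$ for some $f'$ in the closure of $V_m$. Since $\mathcal E\subset L$, we have $f'=gh+o(1)$, where $h$ is a polynomial with bounded coefficients and $h\ge0$ on $\Omega$. Differentiating gives

$$|\nabla\bar f_m|\ge\frac{|\nabla g|}{N+1}-o(1)\quad\text{uniformly on }U_m . \tag{7}$$

Thus $\operatorname{Vol}(Q\cap U_m)\le Kb_m$ for large $m$. Lemma 3.3(ii) now gives a deterministic $K_0$ and a random $m_0$ such that

$$w_m^\beta(p)\Delta(p)\le K_0mb_m\qquad(p\in\mathcal C,\ m\ge m_0). \tag{8}$$

As $V_m$ has interior points, this forces $b_m>0$. As the weights decrease in $m$, it also gives (4). In particular, only $O(\sqrt m)$ of the first $m$ steps are exploratory.

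**Step 2.** Decomposing $\bar f_m$ along $L$ and $L^\perp$ gives $|\nabla\bar f_m|\le K(|\nabla g|+|g|+\Delta(\bar f_m))$. By (F3) and (F1),

$$\int_{\{|g|\le t\}}|\nabla\bar f_m|\le K\big(t+\Delta(\bar f_m)\,t^{1/k}\big).$$

Let $A_m$ be the event that step $m+1$ is sequential and $\Delta(\bar f_m)\le K_0mb_m$. It is determined by the past. Since $b_m\le2^nM$, on $A_m$ we have

$$\Pr\big(|g(\omega_{m+1})|\le b_mm^{-3k}\mid\text{past}\big)\le Km^{-2}.$$

By (8), $A_m$ occurs at all late sequential steps. Also $\Pr(|g(\xi_l)|\le l^{-3k})\le Kl^{-3}$ by (F1). Apply the Borel–Cantelli lemma, and note that $g$ is nonzero at the finitely many exceptional points. We get

$$|g(\xi_l)|\ge l^{-3k}/K',\qquad \min_{i\le m}|g(\omega_i)|\ge t_m:=u_mm^{-3k}/K' . \tag{9}$$

For a large enough $K$, the set $V_m$ therefore contains every $g+\ell+v$ with $\ell\in L$, $\|\ell\|\le1/K$, $v\in L^\perp$ and $\|v\|\le t_m/K$. Indeed, such a polynomial lies in $\mathcal C$, and $|\ell|+|v|<|g|$ at every design point. This proves (5).

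**Step 3.** At a sequential step, the $\pi_m^\beta$-probability of misclassifying $\omega_{m+1}$ is at least $(1-\eta_m)/2$. Hence

$$Z_{m+1}^\beta/Z_m^\beta\le1-\tfrac12(1-e^{-\beta})(1-\eta_m).$$

Exploratory steps do not increase $Z^\beta_m$. So $Z_m^\infty\le Z_m^\beta\le e^{-\kappa m+o(m)}$, and (5) gives (6). □

*Proof of Theorem 2.1.* Part (i) follows from Lemma 3.2. We take $\varepsilon_m$ to be the largest of the bounds of the form $e^{-\kappa m/d+o(m)}$ obtained below.

(ii) The upper bound follows from (4) and (6). Now let $\beta=\infty$ and $\eta=0$. A sequential step multiplies $Z_m^\infty$ by at least $(1-\eta_m)/2$. At an exploratory point $\xi$, take $p=g$ and $1-s=|g(\xi)|/(3M)$. Then $T_sV_m\subset V_{m+1}$, so the factor is at least $(|g(\xi)|/3M)^N$. By (9), the exploratory steps together cost a factor $e^{-O(\sqrt m\ln m)}$. Therefore

$$Z_m^\infty\ge2^{-m-o(m)} . \tag{10}$$

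Since $Z_m^\infty\le K(\sup_{V_m}\Delta)^d$, the exponent is exact.

(iii) Let $R_m=Kmu_m$ be the bound in (4). Then $w_m^\gamma\le(w_m^\beta)^{d+1}\le\min\{1,R_m/\Delta\}^{d+1}$, and $Z_m^\gamma\ge Z_m^\infty$. By (F4), (5) and (6),

$$a_m:=E_{\pi_m^\gamma}[\Delta]\le K'm^{(3k+1)d}R_m\ln(1/R_m)\le e^{-\kappa m/d+o(m)} .$$

Put $\delta=1/(64NB)$. By Lemma 3.2 and Markov's inequality, $\operatorname{dist}(f,\mathcal E)<\delta$ and $\Delta(f)\le ma_m$ outside a set of $\pi_m^\gamma$-probability $o(1)$.

Write such an $f$ as $\ell+v$ with $\ell\in L$ and $v\in L^\perp$. As $\mathcal E\subset L$, we have $\operatorname{dist}(\ell,\mathcal E)<\delta$, so $\ell/g\ge-B\delta$ on $\Omega$. If $|g(\omega)|\ge ma_m/\delta$, it follows that $f(\omega)/g(\omega)\ge-2B\delta$. Then $f$ can misclassify $\omega$ only if $|f(\omega)|\le2B\delta|g(\omega)|$. By (1) with $p=g$, this event has probability at most $1/4$. So the probability of misclassifying $\omega$ is below $1/2$ for large $m$, uniformly over such $\omega$.

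(iv) The misclassified set at time $j$ lies in the compact set $W_j=\{g\bar\phi_j^\beta\le0\}$. By (i), $\max_{W_j}|g|\to0$.

First let the target be arbitrary. By (F2), applied on each face of the cube, $|g|$ takes only finitely many values at its local maxima on $\Omega$. Let $\omega$ maximize $|g|$ on $W_j$, and suppose $g(\omega)\ne0$. For large $j$, the point $\omega$ is not a local maximum on $\Omega$, so $W_j$ is not a neighborhood of $\omega$. Hence $\bar\phi_j^\beta(\omega)=0$. By (2), $U_j$ contains all points of $\Omega$ within $\eta_j|g(\omega)|/(16NM)$ of $\omega$. Thus

$$\max_{W_j}|g|\le Kj\operatorname{Vol}(U_j)^{1/n}. \tag{11}$$

For large $j$ the set $U_j$ meets $Q$, so by (7) some partial derivative of $\bar f_j$ has supremum at least $1/K$ in absolute value. By (F1), it is at least $\operatorname{Vol}(U_j)^k/K$ in absolute value on half of $U_j$. Hence $b_j\ge\operatorname{Vol}(U_j)^{k+1}/K$.

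The index attaining $u_m$ tends to infinity, so $\operatorname{Vol}(U_{j(m)})\le Ku_m^{1/(k+1)}$ for large $m$. In particular $j(m)\to\infty$. Now (6), (11) and (F1) give exponential decay of $\operatorname{Vol}(W_{j(m)})$.

Next let the target be transversal. The vector field $Y$ with components $(1-x_i^2)\partial_ig$ is tangent to the faces of $\Omega$. There are $a,t_1>0$ with

$$\operatorname{div}(gY)=Y\cdot\nabla g+g\operatorname{div}Y\ge a\quad\text{on }\{|g|\le t_1\}.$$

Let $\chi(s)=\min\{1,\max\{0,1-s\}\}$ and $\psi=\chi(G\bar\phi_j^\beta/\eta_j)$. Then $\psi=1$ almost everywhere on $W_j$, and $\psi=0$ on $\{|g|\ge t_1\}$ for large $j$. The function

$$g\psi=g^+\chi(\bar\phi_j^\beta/\eta_j)-g^-\chi(-\bar\phi_j^\beta/\eta_j)$$

is Lipschitz. By (2), $|g||\nabla\psi|\le(16NM/\eta_j)\mathbf 1_{U_j}$ almost everywhere. The divergence theorem for $g\psi Y$ gives

$$a\operatorname{Vol}(W_j)\le\int_\Omega\psi\operatorname{div}(gY)=-\int_\Omega gY\cdot\nabla\psi\le Kj\operatorname{Vol}(U_j).$$

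Here $\nabla g$ does not vanish on $\{g=0\}$, so (7) gives $\operatorname{Vol}(U_j)\le Kb_j$ for large $j$. Hence $\operatorname{Vol}(W_{j(m)})\le Kmu_m$, and (6) finishes the proof. □

### 3.3 Proof of Theorem 2.2

Let $n\ge2$, $\beta=\infty$ and $\eta=0$. We show that a candidate is wrong on about half of the queries made after the design has resolved its distance from the target. This penalty outweighs the larger volume of the distant candidates.

Almost every polynomial in $\mathcal P$ is irreducible of degree $k$, by a dimension count, and has $0$ as a regular value, by Sard's theorem. Call such a target *generic*. Then $L=\mathbb Rg$ and $d=N-1$, and (F3) gives $\operatorname{Vol}\{|g|\le t\}\le Kt$.

Write a nonzero $f\in V_m$ as $ag+v$ with $v\perp g$, after rescaling it to a fixed small sphere in $\mathcal C$. By (4), $\|v\|\le Kmu_m\to0$. For large $m$ we therefore have $|a|\ge1/K$, and $a>0$ because $f$ is correct at $\omega_1$. So all these polynomials are correct wherever $|g|>Kmu_m$. For large $m$ this gives

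$$U_m\subset\{|g|\le\tau_m\},\qquad \tau_m:=Kmu_m\le2^{-m/d+o(m)} . \tag{12}$$

**Lemma 3.5.** *For a generic target, every unit vector $v\perp g$, and $0<\tau\le s\le1$,*

$$\operatorname{Vol}\{\omega\in\Omega:|g|\le\tau,\ |v|\le s\}\le K\tau s^{1/(2k^2)} .$$

*Proof.* We may assume $\tau$ is small. Then $\{|g|\le\tau\}$ is covered by the sets $\{|\partial_ig|\ge1/K\}$. Fix $i$ with $\partial_ig\not\equiv0$. Let $R_v$ be the resultant of $g$ and $v$ in $x_i$, with $v$ given formal degree $k$. It is a polynomial of degree at most $2k^2$ in the other variables.

Since $g$ is irreducible and does not divide $v$, $R_v$ is nonzero. By compactness, $\sup|R_v|\ge1/K$ on $[-1,1]^{n-1}$, uniformly in $v$. Moreover $R_v=A_1g+A_2v$ with $|A_1|,|A_2|\le K$ on $\Omega$.

The set in question therefore projects along the $i$th axis into $\{|R_v|\le Ks\}$, which has measure at most $Ks^{1/(2k^2)}$ by (F1). By (F3), each fiber of $\{|g|\le\tau,\ |\partial_ig|\ge1/K\}$ has length at most $K\tau$. Sum over $i$. □

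**Lemma 3.6.** *Put $y_i=G(\omega_i)$ and $s_m=e^{-m^{1/4}}$. For almost every target, almost surely,*

$$\#\{j<i\le m:\ y_iv(\omega_i)\le-s_m\}\ge\frac{m-j}2-o(m),$$

*uniformly over $0\le j\le m$ and unit vectors $v\perp g$.*

*Proof.* Let $\mathcal N_m$ be a deterministic $(s_m/B)$-net of the unit sphere of $\mathcal P$, of cardinality $e^{O(m^{1/4})}$.

Temporarily draw $f_0$ uniformly from $\mathcal C$. The scheme is well defined even if $f_0$ does not change sign. It sees $f_0$ only through the labels, so the conditional law of $f_0$ given the first $i-1$ observations and $\omega_i$ is $\pi_{i-1}^\infty$. For fixed $p$, the variables

$$\big(y_i-\bar\phi_{i-1}^\infty(\omega_i)\big)\operatorname{sign}p(\omega_i)$$

are therefore martingale differences bounded by 2. By Azuma's inequality, a sum of at most $m$ initial terms exceeds $m^{2/3}$ in absolute value with probability at most $2e^{-m^{1/3}/8}$.

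Take a union bound over $j\le m$ and $p\in\mathcal N_m$, and apply Borel–Cantelli and Fubini. At sequential steps $|\bar\phi_{i-1}^\infty(\omega_i)|\le1/(i+1)$, and there are $O(\sqrt m)$ other steps. So for almost every target, almost surely,

$$\max_{p\in\mathcal N_m}\ \max_{j\le m}\Big|\sum_{i\le j}y_i\operatorname{sign}p(\omega_i)\Big|=o(m). \tag{13}$$

Now fix a generic target for which (13) holds almost surely. Consider the events that step $i$ is sequential and $|p(\omega_i)|\le2s_m$. By the same concentration argument, for large $m$ and all $p\in\mathcal N_m$, the number of these events with $i\le m$ exceeds the sum of their conditional probabilities by at most $m^{2/3}$.

Given $v$, choose $p\in\mathcal N_m$ with $\sup_\Omega|p-v|\le s_m$. At a sequential step with $\sqrt m<i\le m$, the point $\omega_i$ has conditional density at most $M/u_{i-1}$. By (12), this density is supported in $\{|g|\le\tau_{i-1}\}$, and $\tau_{i-1}\le s_m$ for large $m$. Lemma 3.5 with $s=3s_m$ bounds the conditional probability by $Kms_m^{1/(2k^2)}$. Hence only $o(m)$ indices $i\le m$ have $|p(\omega_i)|\le2s_m$, uniformly in $v$.

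By (13), $(m-j)/2-o(m)$ of the remaining indices in $(j,m]$ have $y_i\operatorname{sign}p(\omega_i)=-1$. Each of these satisfies $y_iv(\omega_i)\le-s_m$. □

*Proof of Theorem 2.2.* **Upper bound.** For $f=ag+v\in\mathcal C$ with $v\perp g$, put $\sigma(f)=\min\{1,\|v\|/a\}$ if $a>0$, and $\sigma(f)=1$ otherwise. Then $e(f)\le K\sigma(f)$ and $\operatorname{Vol}\{\sigma\le s\}\le Ks^d$. We may ignore the null set $v=0$.

Consider a late sequential step $i\le m$ with $\tau_{i-1}<\sigma(f)s_m$ and $y_iv(\omega_i)\le-s_m\|v\|$. There $f$ makes a mistake, because

$$y_if(\omega_i)=a|g(\omega_i)|+y_iv(\omega_i)\le\max\{a,0\}\,\tau_{i-1}-s_m\|v\|<0 .$$

By (12), the condition on $\tau_{i-1}$ holds for $d\log_2(1/\sigma(f))+o(m)\le i\le m$, with the $o(m)$ independent of $f$. Put $x=2^{-m/d}$. Lemma 3.6 gives, uniformly in $f$,

$$r_m(f)\ge\frac d2\log_2\frac{\sigma(f)}{x}-o(m).$$

The assumption on $\gamma$ says that $\gamma d/(2\ln2)\ge d+1$. As the weights decrease in $\gamma$, it follows that

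$$w_m^\gamma\le e^{o(m)}\min\{1,x/\sigma\}^{d+1}.$$

By (F4), (10) and $Z_m^\gamma\ge Z_m^\infty$,

$$\int_\Omega|\bar\phi_m^\gamma-G|=\frac2{Z_m^\gamma}\int_{\mathcal C}e(f)\,w_m^\gamma(f)\,df\le e^{o(m)}2^mx^{d+1}=2^{-m/d+o(m)} .$$

**Lower bound.** For an integer $J$, let $\mathcal G_J$ be the set of targets $f_0\in\mathcal C$ such that

$$\operatorname{Vol}\{f\in\mathcal C:\|\operatorname{sign}f-\operatorname{sign}f_0\|_{L^1(\Omega)}\le\epsilon\}\le J\epsilon^{N-1}\quad\text{for all }\epsilon>0 .$$

By Lemma 3.3(i), every generic target in $\mathcal C$ belongs to some $\mathcal G_J$.

Fix the internal randomness of the method. Then $\widehat G_m$ has at most $2^m$ possible values. Targets whose labels are within $\epsilon$ of one such value are within $2\epsilon$ of each other in $L^1$. So the targets in $\mathcal G_J$ with error at most $\epsilon$ have total volume at most $2^mJ(2\epsilon)^{N-1}$.

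For $\epsilon=(m^{-2}2^{-m})^{1/(N-1)}$ these volumes are summable in $m$. Borel–Cantelli, a union over $J$ and Fubini prove the converse on $\mathcal C$, and positive rescaling extends it to $\mathcal P$. Applied to $\bar\phi_m^\gamma$, the converse also shows that the exponent in the upper bound is exact. □

## 4. ADDITIONAL PROPERTIES

### 4.1 Failure of the Unmodified Rule

On a continuous coefficient space, one can neither break ties arbitrarily nor replace exploration by a fixed initial design.

**Proposition 4.1.** *Let $n\ge2$, $\beta=2$ and $C\ge1$. Start from any sufficiently fine finite design that avoids $\{x_1=0\}$, and make no exploratory steps.*

*(a) There are a rule selecting an exact maximizer of the variance at every step, and a linear target, for which $\bar\phi_m^\beta$ fails to converge to $G$ on a set of positive volume.*

*(b) If $k\ge3$, there is a target for which this failure occurs under every rule that selects points with at least $1/C$ of the maximal variance.*

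*Proof.* Apply Lemma 3.2 to the target $x_1$. For every extension of the initial design, $\bar\phi_m^\beta$ has the sign of $x_1$, and the variance is below $1/C$, on $\{|x_1|\ge1/2\}$. In particular $\bar\phi_m^\beta$ has a zero on the $x_1$-axis, where the variance takes its maximal value 1.

(a) Select the leftmost maximizer on this axis whenever there is one. For small $s\neq0$, the targets $x_1$ and $x_1+sx_2$ then generate the same data. Their labels differ on a set of positive volume, so convergence fails for at least one of them.

(b) All new points lie in $\{|x_1|<1/2\}$. Choose a closed ball in $\Omega\cap\{x_1>1/2\}$, with center $z$ and radius $s>0$, that misses the initial design. The target $x_1(|x-z|^2-s^2)$ generates the same data as $x_1$. So $\bar\phi_m^\beta$ stays positive inside the ball, where the true label is $-1$. □

### 4.2 Unknown Degree

**Corollary 4.2.** *Fix a coefficient space for each degree. At each step, use the smallest degree $k_m\ge1$ for which $V_m$ has positive volume. For every polynomial target, almost surely $k_m=\deg g$ for all large $m$. Theorems 2.1 and 2.2 then hold with $k=\deg g$ and $d=\binom{n+\deg g}{n}-1$.*

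*Proof.* Work in degree $\deg g$. The set $V_m$ contains a neighborhood of $g$, so $k_m\le\deg g$. By Lemma 3.3(i), $\mathcal E\subset\mathbb Rg$. The polynomials of lower degree with a fixed small norm are therefore at positive distance from $\mathcal E$. By Lemma 3.2 they all eventually make a mistake, so $k_m=\deg g$ from some time on.

The finitely many earlier points almost surely avoid $\{f_0=0\}$ and affect only $m_0$ and $K'$. In the conditional probability bounds of Lemmas 3.4 and 3.6, restrict to steps with $k_m=\deg g$, an event determined by the past. The martingale identity in Lemma 3.6 holds for any adaptive design. The rest of Section 3 is unchanged. □

## 5. CONCLUSIONS AND DISCUSSION

With randomized selection and sparse exploration, the variance criterion of [1] locates every polynomial boundary exponentially fast on a continuous coefficient space, without knowledge of the degree. For almost every boundary covered by Remark 2.1, it gives the estimator of [1] the best exponent available to any method.

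Some limitations remain. The results are asymptotic for a fixed target. They assume noiseless labels and exact posterior computations, and they count only model evaluations. When the same finite $\beta$ is used for sampling and prediction, we prove convergence of the whole sequence, but the exponential rate only at the observable indices $j(m)$. We do not know whether that rate holds at every index.
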